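# The Sample Complexity of Reinforcement Learning in Decentralized Stochastic Control Systems without Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many episodes a team needs to learn an $\epsilon$-optimal strategy when the agents observe a common cost but cannot communicate. Let $H=1/(1-\beta)$, where $\beta$ is the discount factor. If the model is known up to $d$ probabilities, then order $H^{d/2}\epsilon^{-2}$ episodes suffice, up to logarithms in $1/\epsilon$. This holds for any number of agents and any information structure, with no observability assumption. We prove a matching lower bound for a system with two agents, $O(d)$ states, and action and observation spaces of fixed size. In that system, one message of about $\frac d2\log_2H$ bits removes the dependence on $H$, and no substantially shorter message does. If the model is entirely unknown, the sample complexity of two-agent systems with $S$ states is $H^{\Theta(S)}\epsilon^{-2}$.

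## 1. INTRODUCTION

### 1.1 Motivation

Arabneydi and Mahajan [1] showed that agents with different information can learn a near-optimal team strategy without communicating. They assume a commonly observed cost, shared randomness, a reset, and the partial history sharing (PHS) information structure of [2]. Their guarantee is asymptotic, and their generic model-independent representation has $(1/\epsilon)^{\Theta(H)}$ states. This leaves open how much experience is really needed, and how much of it is due to decentralization.

Later finite-sample results for partially observed teams rely on observability-type conditions [3]–[5], and fully decentralized learning is raised as an open direction in [3]. The decentralized algorithms of [6], [7] assume that the state is observed. For one agent that observes the state and knows everything except the noise distribution, the sample complexity is polynomial in the horizon and the number of unknowns [8]. Without such assumptions, the general upper bounds are exponential in the horizon [9]. The corresponding lower bounds use state spaces that grow with the horizon [10], so they do not apply to a system of fixed size. Lack of communication is known to obstruct learning in linear-quadratic teams [11]. We know of no earlier sharp horizon dependence for finite, partially observed teams with a common cost.

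Section 2 lists the results we quote. Sections 3 and 4 give the algorithms. Section 5 gives the lower bound, which is the main result.

### 1.2 Notation

We write $X_{a:b}=(X_a,\dots,X_b)$, and $(s,t]$ for the steps $s+1,\dots,t$. Bold letters denote joint variables. The letters $c,C$ denote positive constants that may change from line to line. The constants $c_d,C_d,H_d$ depend only on $d$.

### 1.3 System Model

There are $n$ agents, and all variables are finite valued. The initial state is fixed. At step $t$, agent $i$ has information $I^i_t\subseteq\{\mathbf Y_{1:t-1},\mathbf U_{1:t-1}\}$ and takes the action $U^i_t=g^i_t(I^i_t)$. The team pays $\ell(X_t,\mathbf U_t)\in[0,1]$, and
$$(X_{t+1},\mathbf Y_t)=f(X_t,\mathbf U_t,W_t,V_t),$$
where $(W_t)$ and $(V_t)$ are independent i.i.d. sequences. A dummy first step accommodates a random initial state and an initial observation.

A strategy $\mathbf g$ has normalized cost
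$$J(\mathbf g)=(1-\beta)\,\mathbb E^{\mathbf g}\sum_{t\ge1}\beta^{t-1}\ell(X_t,\mathbf U_t),\qquad H:=\frac1{1-\beta}\ge2 .$$
It is $\epsilon$-optimal if $J(\mathbf g)\le\inf J+\epsilon$.

### 1.4 Problem Formulation

Learning proceeds in *episodes*, each starting from the initial state. The agents observe the costs and have shared randomness, and these determine when an episode ends. Each agent remembers all that it has seen. There is no other exchange of data. After $K$ episodes, each agent outputs its own strategy.

We study the two cases of incomplete knowledge distinguished in [1].

* **Partial knowledge.** The vector $W_t\in\{0,1\}^d$ has independent Bernoulli$(\theta_j)$ coordinates, and only $\theta\in[0,1]^d$ is unknown. We write $J_\theta$ for the cost. This covers any unknown distribution on $d+1$ points. The two arrival rates in the broadcast example of [1] are parameters of this kind.
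* **No knowledge.** Only $\beta$, the action and observation spaces, and a bound $S$ on the number of states are known. Here $I^i_t=(Y^i_{1:t-1},U^i_{1:t-1})$.

**Problem 1.** In each case, find the smallest $K$ for which the output can be made $\epsilon$-optimal with probability at least $1-\delta$.

### 1.5 Main Difficulties

Trying one strategy for each point of a grid in $\theta$ takes order $\epsilon^{-d-2}$ episodes. To do better, one experiment must inform the agents about many strategies, although $\theta$ need not be identifiable.

For the lower bound, the system must reward an agent only if it has located $\theta$ to within about $H^{-1/2}$. A system with a bounded number of states cannot count that accurately. It has to use the memory of the agents, who gain by cheating. It must also give no useful signal for a rough guess, since otherwise the agents could search by bisection.

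### 1.6 Contributions

1) With partial knowledge, $C_dH^{d/2}\epsilon^{-2}\,\mathrm{polylog}(1/\epsilon)$ episodes suffice (Theorem 1). The bound does not depend on the number of agents, the sizes of the spaces, or the information structure.

2) Two agents in a system with $O(d)$ states may need $c_dH^{d/2}\epsilon^{-2}$ episodes (Theorem 3). Thus the order in $H$ is exact. On the same system, $C_d\epsilon^{-2}$ episodes suffice if one short message is allowed during learning (Corollary 1).

3) With no knowledge, the optimal horizon exponent for two agents is $\Theta(S)$ (Theorem 2 and Corollary 2). In particular, no algorithm achieves a fixed polynomial in $H$ and $1/\epsilon$, even with a constant that depends arbitrarily on the sizes of the spaces.

## 2. Preliminaries

Besides the inequalities of Hoeffding and Pinsker, we use three known facts.

**(P1)** Given $N$ Bernoulli arms, median elimination finds, with probability at least $1-\delta$, an arm whose mean is within $\epsilon$ of the best. It uses $O(N\epsilon^{-2}\log(2/\delta))$ samples [12].

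**(P2)** Every norm on $\mathbb R^D$ is within a factor $\sqrt D$ of a Euclidean norm (John's theorem).

**(P3)** For every event $E$, $(\sqrt{\mathbb P(E)}-\sqrt{\mathbb P^0(E)})^2\le \mathrm{KL}(\mathbb P^0\|\mathbb P)$. This follows from the standard bound on Hellinger distance.

## 3. Approach

Like [1], we represent the problem by objects that do not depend on the unknowns. We represent strategies rather than histories.

### 3.1 Partial Knowledge of the Model

*Step 1: A polynomial representation.* The cells below have the size familiar from universal coding [14].

**Lemma 1.** The cube $[0,1]^d$ can be covered by at most $(8\sqrt{dH})^d$ cells with the following property. For every cell, strategy $\mathbf g$, and integer $m\ge0$, there is a polynomial $p_{\mathbf g}$ of degree at most $m$ with $|J_\theta(\mathbf g)-p_{\mathbf g}(\theta)|\le2^{-m}$ on the cell.

*Proof.* Write $\theta_j=\sin^2\psi_j$. Split $[0,\pi/2]$ into $\lceil2\pi\sqrt{dH}\rceil$ intervals of equal length $\rho\le1/(4\sqrt{dH})$, and take products. Fix a cell, and let $\theta^\circ$ correspond to its midpoint $\psi^\circ$. Put
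$$\varsigma_j=\sqrt{\theta_j^\circ(1-\theta_j^\circ)},\qquad z_j=\frac{\theta_j-\theta_j^\circ}{\varsigma_j},\qquad \chi_{t,j}=\frac{W_t^j-\theta_j^\circ}{\varsigma_j}.$$
We have $2\varsigma_j=\sin2\psi_j^\circ\ge\rho/2$ and $|\theta_j-\theta_j^\circ|\le\frac\rho2(2\varsigma_j+\frac\rho2)$. Hence $|z_j|\le2\rho$.

Let $\tau$ be an independent geometric time with mean $H$. Then
$$J_\theta(\mathbf g)=\mathbb E_\theta\,\ell(X_\tau,\mathbf U_\tau)=\mathbb E_{\theta^\circ}\Big[\ell(X_\tau,\mathbf U_\tau)\prod_{t\le\tau,\,j\le d}(1+z_j\chi_{t,j})\Big].\tag{1}$$
Let $\Lambda_i$ be the part of the product of degree $i$ in $z$. Products of distinct $\chi_{t,j}$ are orthonormal under $\theta^\circ$, and $\mathbb E\tau^i\le i!\,H^i$. Therefore
$$\mathbb E\Lambda_i^2\le\mathbb E\binom{d\tau}{i}(2\rho)^{2i}\le(4dH\rho^2)^i\le4^{-i}.$$
Dropping the terms with $i>m$ changes (1) by at most $2^{-m}$. ∎

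*Step 2: The learning algorithm.* Let $D=\binom{m+d}d$, with $m$ the least integer such that $(2D+1)2^{-m}\le\epsilon/16$. Then $m\le C_d\log(2/\epsilon)$.

For each cell, the polynomials $p_{\mathbf g}$ form a bounded set whose span has dimension at most $D$. Choose from this set a basis $(p_{\mathbf g_i})$ whose determinant is, in absolute value, at least half the supremum. This is a barycentric spanner [13]. By Cramer's rule, $p_{\mathbf g}=\sum_ic_i(\mathbf g)p_{\mathbf g_i}$ with $|c_i(\mathbf g)|\le2$. So on the cell,
$$\Big|J_\theta(\mathbf g)-\sum_ic_i(\mathbf g)J_\theta(\mathbf g_i)\Big|\le\frac\epsilon{16}\quad\text{for all }\mathbf g.\tag2$$
Running $\mathbf g$ for $\tau$ steps and tossing a shared coin with bias $\ell(X_\tau,\mathbf U_\tau)$ gives a Bernoulli sample with mean $J_\theta(\mathbf g)$.

**Algorithm 1.**

1. For each cell, estimate all the $J_\theta(\mathbf g_i)$ to within $\epsilon/(32D)$, with joint confidence $1-\delta/2$ for that cell. Call the estimates $\hat J_i$.
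2. For each cell, choose a candidate strategy that minimizes $\sum_ic_i(\mathbf g)\hat J_i$ to within $\epsilon/4$.
3. Apply (P1) to the candidates, with parameters $\epsilon/2$ and $\delta/2$.

**Theorem 1.** For $\epsilon,\delta\in(0,1)$, Algorithm 1 outputs an $\epsilon$-optimal strategy with probability at least $1-\delta$. The number of episodes is at most
$$C_d\,H^{d/2}\,\epsilon^{-2}\log^{3d+1}(2/\epsilon)\log(2/\delta),$$
and each has mean length $H$.

*Proof.* Line 1 takes $O(D^3\epsilon^{-2}\log(4D/\delta))$ episodes per cell, which dominates line 3. Consider a cell containing $\theta$. If its estimates are accurate, then by (2) the function minimized in line 2 is uniformly within $\epsilon/8$ of $J_\theta$. Its candidate is then $\epsilon/2$-optimal, and line 3 loses at most $\epsilon/2$ more. ∎

### 3.2 No Knowledge of the Model

We show that short experiments determine the costs of all strategies, with a loss polynomial in $H$. The first lemma uses a diagonal rescaling in the spirit of [15].

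**Lemma 2.** Let $(E,|\cdot|)$ be a normed space of dimension $D$, and let $\eta$ be a linear functional. Let $M_{a,o}$ be finitely many linear maps with $\sum_o|M_{a,o}v|\le|v|$ for all $a,v$. For $\lambda\in(0,1)$, put
$$[v]=\sup_w\lambda^{|w|}|\eta(M_wv)|,$$
where $M_w$ is the product along a possibly empty word $w$ of pairs $(a,o)$. Then there is a seminorm $\|\cdot\|$ with
$$|\eta(v)|\le C\|v\|,\qquad\|v\|\le CH^{2D}[v],\qquad\sum_o\|M_{a,o}v\|\le\Big(1+\frac1{2H}\Big)\|v\|.$$
Here $C$ depends only on $D$, $\lambda$, and the number of indices $o$.

*Proof.* Each map $M=M_{a,o}$ satisfies $[Mv]\le[v]/\lambda$. So the kernel of $[\cdot]$ is invariant, and after taking the quotient we may assume that $[\cdot]$ is a norm. By (P2) and simultaneous diagonalization, there are coordinates and numbers $s_1\ge s_2\ge\dots>0$ with
$$|v|\asymp\sum_i|v_i|,\qquad[v]\asymp\sum_is_i|v_i|.$$

Let $B=C_0H$. Cut the indices into consecutive groups wherever $s_i/s_{i+1}\ge B^2$. Let $G_k$ be the ratio at the $k$th cut, and $P_k$ the projection on group $k$. For $v$ supported in group $k$,
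$$|P_lMv|\le C|v|\quad(l>k),\qquad|P_lMv|\le\frac{C|v|}{G_l\cdots G_{k-1}}\quad(l<k).\tag3$$
The second bound follows from $[Mv]\le[v]/\lambda$.

Define $|v|_k=\min_z|P_kv+z|$, where $z$ is supported in the groups after $k$. Then $|v|_k\asymp|P_kv|$. Let $v$ be supported in group $k$, with minimizer $z$. Since $|z|\le C|v|_k$, (3) gives
$$|Mv|_k\le|M(v+z)|+\sum_{l<k}|P_lM(v+z)|+|P_kMz|\le|M(v+z)|+\frac{C|v|_k}{B^2}.$$
Hence $\sum_o|M_{a,o}v|_k\le(1+C/B^2)|v|_k$.

Set $\omega_1=s_1$, $\omega_{k+1}=\omega_kB/G_k$, and $\|v\|=\sum_k\omega_k|v|_k$. For $l>k$ we have $\omega_l\le\omega_k/B$. For $l<k$ we have $\omega_l/(G_l\cdots G_{k-1})\le\omega_k/B$. With (3), this yields
$$\sum_o\|M_{a,o}v\|\le(1+C/B)\|v\|$$
for $v$ in one group, and then for all $v$ by summing over groups. The constant does not depend on $C_0$, so we may take $C_0\ge2C$.

Finally, $1\le\omega_k/s_i\le B^{2D}$ for $i$ in group $k$. Together with $|\eta(v)|\le[v]$, this gives the other two bounds. ∎

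Fix a default action for each agent. A *script of length $t$* is specified by lists $\mathbf u_{1:t}$ and $\mathbf y_{1:t-1}$. Each agent plays its listed actions while its own observations agree with the list, and plays the default after the first disagreement. There are at most $Q^t$ such scripts, where $Q$ is the number of pairs $(\mathbf u,\mathbf y)$.

**Lemma 3.** Take two models with at most $S$ states each. Let $\Delta_t(\mathbf g)$ be the difference of their expected costs at step $t$. Suppose that $\lambda^t|\Delta_t(\mathbf g)|\le\xi$ for every $t$ and every script of length $t$. Then every strategy satisfies
$$|J(\mathbf g)-J'(\mathbf g)|\le C(n,S,Q,\lambda)\,H^{\,n+2^{n+3}S}\,\xi.$$

*Proof.* Add to the state a bit, initially $0$, that equals $1$ after step $t$ with probability $\ell(X_t,\mathbf U_t)$. Place the two models side by side. This gives nonnegative matrices $K_{\mathbf u,\mathbf y}$ on $\mathbb R^{4S}$ with $\sum_{\mathbf y}K_{\mathbf u,\mathbf y}$ column stochastic. Let $v$ be the difference of the two initial unit vectors.

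Let $E$ be the direct sum of one copy of $\mathbb R^{4S}$ for each set $R$ of agents. Its norm is the sum of the $\ell_1$ norms, with weights $2^{|R|}$. Let $v_R$ denote $v$ placed in copy $R$. Let $\eta$ sum the coordinates of copy $\emptyset$ whose added bit is $1$.

For $a=(R,R',\mathbf u)$ with $R'\subseteq R$, and an observation $o$ of the agents in $R'$, let $M_{a,o}$ map copy $R$ to copy $R'$ by
$$\sum_{A\subseteq R\setminus R'}(-1)^{|A|}\sum_{\mathbf y:\ \mathbf y^{R'}=o}K_{\mathbf u[R\setminus A],\,\mathbf y},$$
and let it vanish on the other copies. Here $\mathbf u[R\setminus A]$ has the default action outside $R\setminus A$. These maps satisfy the hypothesis of Lemma 2, with $D=2^{n+2}S$.

For $\mathbf k\in\{0,\dots,t\}^n$, let $\mathbf g^{\mathbf k}$ be the strategy in which agent $i$ follows $\mathbf g$ for $k_i$ steps and then plays the default. Put $R_s=\{i:k_i>s\}$ and
$$\partial_{\mathbf k}(\mathbf g)=\sum_{A\subseteq R_0}(-1)^{|A|}\Delta_t(\mathbf g^{\mathbf k-\mathbf 1_A}).$$
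Telescoping in each coordinate gives $\Delta_t(\mathbf g)=\sum_{\mathbf k}\partial_{\mathbf k}(\mathbf g)$. The observations of agent $i$ from step $k_i$ onward are unused and can be summed out. Therefore
$$\partial_{\mathbf k}(\mathbf g)=\sum_{o_{1:t}}\eta(M_{a_t,o_t}\cdots M_{a_1,o_1}v_{R_0}),\tag4$$
where $a_s=(R_{s-1},R_s,\mathbf u_s)$, and $\mathbf g$ determines the relevant coordinates of $\mathbf u_s$ from $o_{1:s-1}$.

Consider a word $w$ of length $t$ with $\eta(M_wv_R)\ne0$. It determines a chain $R=R_0\supseteq\dots\supseteq R_t=\emptyset$, and hence a vector $\mathbf k$. Let $\mathbf g$ be a script listing its actions and observations. If agent $i$ sees a disagreement before step $k_i$, it plays the default at that step, and the corresponding term of (4) cancels. Only the term $\eta(M_wv_R)$ remains. Each $\mathbf g^{\mathbf k-\mathbf 1_A}$ is also a script, so $[v_R]\le2^n\xi$.

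For an arbitrary strategy, (4) and Lemma 2 now give
$$|\Delta_t(\mathbf g)|\le C(t+1)^n\Big(1+\frac1{2H}\Big)^tH^{2D}\xi .$$
Sum against $(1-\beta)\beta^{t-1}$, using $\beta(1+\frac1{2H})\le1-\frac1{2H}$. ∎

**Theorem 2.** With no knowledge of the model, an $\epsilon$-optimal strategy can be learned with probability at least $1-\delta$ from
$$C(n,S,Q)\,H^{\,2n+2^{n+4}S}\,\epsilon^{-2}\log(2/\delta)$$
episodes.

*Proof.* Take $\lambda=1/(2Q)$, and choose $\xi$ so that the bound in Lemma 3 equals $\epsilon/4$. For each $t$ with $\xi\lambda^{-t}<1$, estimate the expected cost at step $t$ of every script of length $t$. Use accuracy $\xi\lambda^{-t}/2$ and failure probability $\delta\lambda^t$. The total failure probability is at most $\delta$, and the number of episodes is at most
$$C\sum_tQ^t\lambda^{2t}\xi^{-2}\log(2\lambda^{-t}/\delta)\le C\xi^{-2}\log(2/\delta).$$

Choose a model that agrees with all estimates to these accuracies. If the estimates are accurate, such a model exists, and Lemma 3 applies to it and the true model. Larger $t$ need no estimates, because $|\Delta_t|\le1$. An $\epsilon/2$-optimal strategy for the chosen model is then $\epsilon$-optimal. ∎

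## 4. Decentralized Implementation

Both algorithms select their experiments and outputs from the costs and the shared randomness alone. With selection rules fixed in advance, all agents compute the same joint strategy, and each executes its own component. We make no claim about computation time.

The algorithms discard private observations between episodes. The lower bound below allows the agents to keep them.

## 5. Example: An Audited Channel

Agent 1 is a *sender* and agent 2 is a *receiver*. The system uses parity checks to test whether the receiver keeps up with a stream of bits seen by the sender. The idea of a finite-state verifier that exploits two separated parties comes from interactive proofs [16]. We also use random rateless codes [17] and the Fourier argument for inner products [18].

### 5.1 Problem Formulation

Fix $d\ge1$, $0<\epsilon\le1/64$, and $H\ge H_d$. Put
$$\Theta=[\tfrac14,\tfrac34]^d,\qquad\kappa=\tfrac13H^{-3/4},\qquad\alpha=224d/H,\qquad\gamma=16\epsilon .$$
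The state consists of:

* a stage $i\in\{1,\dots,14d+1\}$, initially $1$;
* a running parity $h\in\{0,1\}$, initially $0$;
* a pending parity $p\in\{0,1,\bot\}$, initially $\bot$;
* a failure flag, initially down.

There are also two absorbing states, for a total of $168d+14$.

A stage $i\le14d$ belongs to *phase* $j=\lceil i/14\rceil$ and has *sign* $\sigma=i\bmod2$. The sender chooses $(A_t,M_t^0,M_t^1)\in\{0,1\}^3$. The receiver either waits or answers with a bit. Then the following happen in order.

1. *Answer.* If $p\ne\bot$ and the receiver answers, a wrong answer (one different from $p$) raises the flag. Whether right or wrong, the answer sets $p$ to $\bot$.
2. *Channel.* The step is *open* if $A_t=\sigma$. The receiver then observes $M_t^1$ if $p\ne\bot$, and $M^0_t$ if $p=\bot$. If the step is not open, the receiver observes a fresh fair bit.
3. *Source.* Fair bits $Z_t,R_t$ are drawn, and $h\leftarrow h\oplus Z_tR_t$. The sender observes $Z_t$ and the receiver observes $R_t$. The step is *erased* if $W_t^j=\sigma$. The receiver observes an erasure symbol in that case, and $Z_t$ otherwise.
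4. *Audit.* With probability $\kappa$ an audit occurs, and both agents are told. The audit raises the flag if $p\ne\bot$, and then sets $p\leftarrow h$ and $h\leftarrow0$.
5. *Advance.* With probability $\alpha$ the stage increases by one. The receiver is told. The sender is told only if a phase has ended.

The flag is never observed or lowered. In stage $14d+1$ these operations stop and the observations are blank. The team has *passed* if it reaches that stage with the flag down.

The cost is $1/2$ until absorption, which occurs at the end of each step with probability $1/H$. After absorption the observations are blank and the cost is a constant bit. This bit equals $1$ with probability $\frac12-\gamma$ if the team has passed, and with probability $\frac12$ otherwise. Each agent recalls its own history. The action spaces have sizes $8$ and $3$, and the observation spaces have sizes $9$ and $49$.

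We analyze the process without absorption. Let $T$ be the step at which stage $14d$ ends. Summing over the independent absorption time gives
$$J_\theta(\mathbf g)=\frac12-\frac{\gamma}{1+\beta}\,\mathbb E_\theta\big[\mathbf 1\{\text{pass}\}\,\beta^{2T-1}\big].\tag5$$

To see the idea, suppose that the sender plays $A_t=1$ with frequency $a$. Under sign $1$, bits are erased at rate $\theta_j$ and repaired at rate $a$. Under sign $0$, the rates are $1-\theta_j$ and $1-a$. The sender does not see the sign, so a backlog of order $\sqrt H$ requires $|a-\theta_j|=O(H^{-1/2})$. A larger backlog is exposed when two audits fall close together.

### 5.2 Passing When the Model Is Known

**Lemma 4.** For each $\theta\in\Theta$, some strategy has $\mathbb P_\theta(\text{pass},\,T\le H/4)\ge1/2$. Consequently, every $\epsilon$-optimal strategy passes with probability at least $1/8$.

*Proof.* We use shared randomness, which can afterwards be fixed by averaging. The audits cut the source bits into blocks. In phase $j$, draw $A_t$ from Bernoulli$(\theta_j)$. Let $M_t^0$ be a uniformly random linear form over $\mathbb F_2$ in the bits of the current block so far. Let $M_t^1$ be such a form in the previous block. The receiver knows $A_t$ and the forms, so every open step gives it a linear equation.

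The *deficiency* of a block is its length minus the rank of the receiver's equations for it, unerased bits included. Let $D^0$ and $D^1$ be the deficiencies of the current and pending blocks, with $D^1=0$ if nothing is pending. The receiver answers, correctly, as soon as $D^1=0$. Thus failure requires an audit in a step that starts with $D^1>0$. Let $Q_t=D^0+D^1$ just before the audit operation of step $t$. Freeze all quantities at the first failure or at $T$.

Each step is open with some probability in $[\frac14,\frac34]$, and is erased with the same probability. An erasure increases $Q$ by one. An open step reduces the deficiency $D$ of the block it serves by one, except that it is wasted with probability $2^{-D}$.

Let $\Omega_t$ count the steps wasted on pending blocks. Each such block wastes at most $\sum_{D\ge1}(2^D-1)^{-1}\le2$ steps on average, so $\mathbb E\Omega_t\le2\kappa t$.

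The process $\tilde Q=Q-\Omega$ has increments in $\{-1,0,1\}$. Its drift is zero when $D^1>0$. Otherwise the drift is at most $2^{-Q}\le2^{-\tilde Q^+}$. So the drift of $(\tilde Q^+)^2$ is at most $2\tilde Q^+2^{-\tilde Q^+}+1\le2$. For $t\le H/4$ this gives
$$\mathbb EQ_t\le\sqrt{2t}+2\kappa t\le\sqrt H .$$

A positive $D^1$ decreases with probability at least $1/8$ per step. An audit at step $t$ therefore leaves a block that keeps $D^1>0$ for at most $8Q_t$ steps on average. The probability of failure by step $H/4$ is at most
$$\kappa\sum_{t\le H/4}8\kappa\,\mathbb EQ_t\le2\kappa^2H^{3/2}=\tfrac29.$$
Also $\mathbb ET=H/16$, so $\mathbb P(T>H/4)\le1/4$. This proves the first claim.

By (5), this strategy costs at most $\frac12-\gamma/8=\frac12-2\epsilon$. Every strategy costs at least $\frac12-8\epsilon\,\mathbb P_\theta(\text{pass})$. The second claim follows. ∎

### 5.3 A Fixed Sender Passes for Few Models

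Fix the sender's strategy $g^1$. Let $\mathcal A$ be the $\sigma$-field generated by all source bits $Z_t$, audit indicators, and advance indicators. The sender's actions are $\mathcal A$-measurable. Let $\mathcal E$ be generated by $\mathcal A$ and all the $W_t$.

**Definition 1.** A *trap* is a triple $0\le s<t<t'\le T$ such that:

* audits occur at $t$ and $t'$;
* $t'-s\le H$, and $(s,t']$ contains at most $H^{1/3}$ audits;
* the number of erased steps in $(s,t]$ exceeds the number of open steps in $(s,t']$ by at least $\sqrt H$.

Let $\nu$ be the largest number of traps with disjoint intervals $(s,t']$. It is $\mathcal E$-measurable and does not depend on the receiver.

**Lemma 5.** For every strategy of the receiver,
$$\mathbb P_\theta(\text{pass})\le q(g^1,\theta):=\mathbb E_\theta2^{-\nu}+H^{-d}.$$

*Proof.* Fix a triple $(s,t,t')$. Let $h_s$ be the running parity after step $s$. Let $b$ be the sum of the answers to the audits in $(s,t]$, counting an answer missing at the next audit as $0$. Put
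$$\chi=(-1)^{\,b+h_s+\sum_{s<u\le t}Z_uR_u}.$$
If the triple is a trap and the team passes, then $\chi=1$.

Let $\Phi\in[0,1]$ be determined by $\mathcal E$ and the history through step $s$, and let it vanish unless the triple is a trap. We claim that
$$|\mathbb E\,\Phi\chi|\le(H+1)^{H^{1/3}+1}\,2^{-\sqrt H/2}.\tag6$$

Condition on the history through $s$, on $W$, on all audit and advance indicators, and on all $Z_u,R_u$ except those at the $N$ erased steps of $(s,t]$. The remaining bits form independent uniform vectors $z,r\in\{0,1\}^N$. Now $\Phi$ and the sender's actions are functions of $z$. We may assume that the first two conditions of Definition 1 hold.

Put $k=t'-s$. Let $y\in\{0,1\}^k$ be the channel outputs in $(s,t']$. Let $\mu\in\{0,1\}^k$ record whether a parity is pending at each channel operation. Both $\mu$ and $b$ are functions of $(r,y)$. Between audits, $\mu$ can only change once, from $1$ to $0$. So it has at most $(H+1)^{H^{1/3}+1}$ possible values.

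Let $\pi_\mu(y\mid z)$ be the output law of the channel when the pattern $\mu$ is imposed. The actual probability of $y$ given $(z,r)$ is $\pi_{\mu(r,y)}(y\mid z)$. If $\Phi(z)\ne0$, at most $N-\sqrt H$ steps are open, so
$$\pi_\mu(y\mid z)\le2^{N-\sqrt H-k}.$$
By Parseval's identity and the Cauchy–Schwarz inequality, the contribution of one pattern $\mu$ is at most
$$\begin{aligned}\sum_y\mathbb E_r\big|\mathbb E_z[\Phi(z)\pi_\mu(y\mid z)(-1)^{\langle z,r\rangle}]\big|
&\le2^{-N/2}\sum_y\big(\mathbb E_z\Phi^2\pi_\mu^2\big)^{1/2}\\
&\le2^{(k-N)/2}\Big(\mathbb E_z\Phi^2\sum_y\pi_\mu^2\Big)^{1/2}\le2^{-\sqrt H/2}.\end{aligned}$$
This proves (6).

Now choose $\nu$ disjoint traps by an $\mathcal E$-measurable rule, and let $\chi_1,\dots,\chi_\nu$ be their variables $\chi$ in time order. Then
$$\mathbf 1\{\text{pass}\}\le\prod_{e\le\nu}\frac{1+\chi_e}2=2^{-\nu}+\sum_{e\le\nu}\chi_e\,2^{-(\nu-e+1)}\prod_{e'<e}\frac{1+\chi_{e'}}2 .$$
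Multiply by $\mathbf 1\{T\le H^2\}$, and group the terms of the sum by their triple. There are at most $H^6$ triples, and (6) applies to each. Finally, $\mathbb P(T>H^2)\le C_de^{-16H}$. For large $H$, these errors total at most $H^{-d}$. ∎

**Lemma 6.** For every $g^1$, $\ \int_\Theta\mathbb E_\theta2^{-\nu}\,d\theta\le C_dH^{-d/2}$.

*Proof.* Let $\nu_j$ be the largest number of disjoint traps within phase $j$, so that $\nu\ge\sum_j\nu_j$. Given $\mathcal A$, the $\nu_j$ are independent. The function
$$F_j(\theta_j)=\mathbb E_\theta[2^{-\nu_j}\mid\mathcal A]$$
is determined by the $\mathcal A$-data up to the end of phase $j$. By successive conditioning, it suffices to prove
$$\mathbb E\int_{1/4}^{3/4}F_j(\vartheta)\,d\vartheta\le C_dH^{-1/2}\tag7$$
conditionally on the $\mathcal A$-data before phase $j$.

Measure time from the start of this phase. Let $a_1,a_2,\dots$ be the values of $A_t$ that the sender would choose, given the source bits and audits, if the phase never ended. They equal its actual choices during the phase. Jointly with the audits, they are independent of the $14$ stage lengths, which are i.i.d. geometric with parameter $\alpha$.

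Fix a power of two $m$ with $2\le m\le H^{1/8}$, and put
$$L=\lfloor H/m\rfloor,\qquad b=4\log_2m,\qquad\Delta=12m^3/\sqrt H.$$
Divide time into *epochs* $(s_e,s_e+L]$, where $s_e=(e-1)L$.

*1) Epochs contain close audits.* Call an epoch *good* if it has at most $H^{1/3}$ audits and its second half has audits $t<t'$ with $t'-t\le m^2\sqrt H$.

The second half contains at least $c\sqrt H/m^3$ disjoint windows of length $\lfloor m^2\sqrt H\rfloor$. Since $\kappa m^2\sqrt H\le1/3$, each window has two audits with probability at least $cm^4/\sqrt H$. The mean number of audits in the epoch is at most $H^{1/4}$, so the count exceeds $H^{1/3}$ with probability at most $e^{-H^{1/3}}$. Thus an epoch is good with probability at least $1-2e^{-cm}$.

The phase lasts more than $m^2L$ steps with probability at most $Ce^{-cm}$. Hence, except with probability $Cm^{-4}$, the first $m^2$ epochs are all good and cover the phase.

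In a good epoch, take the first such pair $(t,t')$, and let $\bar a_e$ be the average of $a_u$ over $(s_e,t]$. In other epochs put $\bar a_e=0$.

*2) A wrong rate creates a trap.* Suppose that a good epoch lies within a stage of sign $1$, and $\bar a_e\le\theta_j-\Delta$. Given $\mathcal A$, the excess in Definition 1 for $(s_e,t,t')$ has mean at least
$$\Delta L/2-m^2\sqrt H\ge2m^2\sqrt H.$$
By Hoeffding's inequality, the triple is a trap with conditional probability at least $1-e^{-2m^4}$. The same holds within a stage of sign $0$ if $\bar a_e\ge\theta_j+\Delta$. In either case, call the epoch *wrong for $\theta_j$*. If more than $b$ epochs are wrong for $\vartheta$, then
$$F_j(\vartheta)\le2^{-b-1}+(b+1)e^{-2m^4}\le m^{-4}.\tag8$$

*3) The sender cannot track the sign.* For a threshold $\zeta$, label epoch $e$ by $\mathbf 1\{\bar a_e\ge\zeta\}$. A stage is *matched* if at most $b$ of the epochs lying within it have a label different from its sign. Call $\zeta$ a *separator* if all $14$ stages are matched.

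Condition on all the $\bar a_e$, and fix one labeling. Consider two consecutive stages, the first having sign $\sigma$ and a given starting time. Among the epochs lying entirely after that time, let $u$ be the last step of the $(b+1)$th one with label $1-\sigma$. Put $u=\infty$ if there is none.

If the first stage is matched, it ends at some step $s'<u$. Suppose that the second is also matched and lasts at least $(2b+2)L$ steps. Its first $(2b+2)L$ steps contain at least $2b+1$ full epochs, of which at least $b+1$ have label $1-\sigma$. Hence $u\le s'+(2b+2)L$.

So if both stages are matched, one of their two lengths falls in a prescribed set of at most $(2b+2)L$ values. This has probability at most
$$2\alpha(2b+2)L\le C_d(\log m)/m .$$
There are seven pairs of stages, and thresholds induce at most $m^2+1$ labelings of the first $m^2$ epochs. The probability that these epochs cover the phase and a separator exists is therefore at most
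$$(m^2+1)\big(C_d(\log m)/m\big)^7\le C_dm^{-4}.$$

Let $G_m$ be the event that the first $m^2$ epochs are good and cover the phase, and that no separator exists. We have shown that $\mathbb P(G_m^c)\le C_dm^{-4}$.

On $G_m$, suppose that $\vartheta$ and $\vartheta'>\vartheta+2\Delta$ each have at most $b$ wrong epochs. Then $\zeta=\vartheta+\Delta$ is a separator, which is a contradiction. By (8),
$$\mathrm{Leb}\{\vartheta:F_j(\vartheta)>m^{-4}\}\le24m^3/\sqrt H\quad\text{on }G_m.\tag9$$

*4) Summing over scales.* Let $\bar m$ be the largest allowed $m$, so that $\bar m^{-4}\le16/\sqrt H$. The event $G_{\bar m}^c$ contributes at most $C_d/\sqrt H$ to (7). Otherwise, let $m_0$ be the least scale such that $G_m$ holds for all scales $m\ge m_0$. By (9),
$$\int F_j\le\frac{24m_0^3}{\sqrt H}+\sum_{m_0\le m<\bar m}m^{-4}\,\frac{24(2m)^3}{\sqrt H}+\bar m^{-4}\le\frac{Cm_0^3}{\sqrt H},$$
where the sum is over powers of two. For $m\ge4$, we have $\mathbb P(m_0=m)\le\mathbb P(G_{m/2}^c)\le C_dm^{-4}$. So $\mathbb E[m_0^3;G_{\bar m}]\le C_d$, and (7) follows. ∎

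### 5.4 The Lower Bound

**Theorem 3.** In the audited channel, let $\theta$ be uniform on $\Theta$. Any learning algorithm that uses $K$ episodes outputs an $\epsilon$-optimal strategy with probability at most
$$C_d\,H^{-d/2}\,(1+\epsilon^2K).\tag{10}$$
This holds even if the receiver is told $\theta$ and episodes have unlimited length. In particular, success with probability $2/3$ for every $\theta$ requires
$$K\ge c_d\,H^{d/2}\,\epsilon^{-2}.$$

*Proof.* By Lemma 6, the average of $q(g^1,\theta)$ over $\Theta$ is at most $\bar q:=C_dH^{-d/2}$ for every $g^1$. We may let every episode run until absorption, since this only adds information.

Let $\mathbb P$ be the joint law of $\theta$ and the whole learning process. Let $\mathbb P^0$ be the law when the same algorithm is run with $\gamma$ replaced by $0$. Under $\mathbb P^0$, the sender's observations, the costs, and the shared randomness are jointly independent of $\theta$. So are the sender's strategy in each episode and its final output.

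By Lemma 5, each episode passes with $\mathbb P^0$-probability at most $\bar q$. By Lemmas 4 and 5, an output that is $\epsilon$-optimal for the original system has $q(g^1,\theta)\ge1/8$. By Markov's inequality, this has $\mathbb P^0$-probability at most $8\bar q$.

The two laws differ only in the final cost bit of episodes that have passed. For that bit, the divergence is $-\frac12\log(1-4\gamma^2)\le4\gamma^2$. The chain rule gives
$$\mathrm{KL}(\mathbb P^0\|\mathbb P)\le4\gamma^2K\bar q.$$
By (P3), the success probability is at most $16\bar q+8\gamma^2K\bar q$, which is (10). The last claim follows for $H\ge H_d$. ∎

**Corollary 1.** Suppose that the agents may also exchange $B$ bits in total while learning the audited channel, in messages of prescribed lengths and times. Success with probability $2/3$ for all $\theta\in\Theta$ requires
$$2^B(1+\epsilon^2K)\ge c_dH^{d/2}.$$
Conversely, it is achievable with $K\le C_d\epsilon^{-2}$ and one message of $\frac d2\log_2H+d\log_2(C_d/\epsilon)$ bits.

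*Proof.* Replace the messages by a uniform guess drawn from the shared randomness. With probability $2^{-B}$, whatever the other randomness, this reproduces the original run. The resulting algorithm does not communicate and succeeds with probability at least $\frac232^{-B}$. Now apply (10).

For the converse, the receiver observes $W_t^j$ throughout phase $j$, since it knows the sign and sees the erasures. With probability at least $c_d$, independently of $W$, an episode supplies at least $c_dH$ samples of every coordinate. Pinsker's inequality, applied to $(\tau,W_{1:\tau})$ in (1), gives
$$|J_\theta(\mathbf g)-J_{\theta'}(\mathbf g)|\le C\sqrt H\,\|\theta-\theta'\|_2\quad\text{on }\Theta.$$
After $C_d\epsilon^{-2}$ episodes, the receiver rounds its empirical means to a grid in $\Theta$ of mesh $c_d\epsilon/\sqrt H$ and sends the grid point. With probability at least $2/3$, that point determines all costs to within $\epsilon/4$. Both agents then adopt an $\epsilon/2$-optimal strategy for it. ∎

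**Corollary 2.** Consider two agents with the action and observation spaces above and no knowledge of the model. For $S\ge182$, $\epsilon\le1/64$, $\delta=1/3$, and $H$ large in terms of $S$, the optimal number of episodes satisfies
$$c_S\,H^{\frac12\lfloor(S-14)/168\rfloor}\,\epsilon^{-2}\le K\le C_S\,H^{64S+4}\,\epsilon^{-2}.$$

*Proof.* Apply Theorem 3 with $d=\lfloor(S-14)/168\rfloor$, and Theorem 2 with $n=2$. ∎

**Remark 1.** The known probabilities of the audited channel depend on $H$ and $\epsilon$, but its size does not. Its agents use unbounded private memory. So while Theorem 1 covers all PHS systems, Theorem 3 does not give a lower bound for PHS systems whose state and local memory have fixed size.

## 6. Conclusion

Without communication, each unknown probability multiplies the worst-case number of episodes by order $\sqrt H$. No information structure is harder than this, and two agents in a system of bounded size already attain it. In that system, all of the dependence on the horizon is due to decentralization. Learning from the common cost and shared randomness alone is therefore optimal in the worst case, up to logarithms in $1/\epsilon$ and constants depending on $d$. For entirely unknown models, the constant in the exponent $\Theta(S)$ and its dependence on the number of agents remain open.
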